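# The Probability of Perfect Metagenomic Binning: Clustering Markov Sequences from Many Unknown Species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metagenomic binning is the task of grouping assembled DNA fragments (contigs) by the genome they came from. Greenberg and Shomorony modeled it as the clustering of $N$ Markov sequences. They found the first-order threshold for perfect binning when the species are fixed, equally abundant and known in number, and all contigs have one length $L$. We remove these four assumptions and determine the optimal probability of perfect binning. Suppose that tetranucleotide probabilities are bounded away from zero and that each species is expected to contribute $\omega(\log N)$ contigs. Then a quadratic-time algorithm that sees only the contigs succeeds with the same probability, up to $o(1)$, as an oracle that knows the whole model. No constant multiple of $\log N$ contigs per species suffices for this conclusion. For equal lengths we also give an explicit necessary and sufficient condition for perfect binning. In the original model it reads $LC_{\min}-\log N+\frac12\log\log N\to\infty$, where $C_{\min}$ is the smallest Chernoff information between two species.

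## I. Introduction

Sequencing a microbial community produces many contigs whose genomes of origin are unknown. Because the frequencies of four-letter strings are roughly constant along a bacterial genome [2], contigs can be grouped by their composition. Greenberg and Shomorony [1] formalized this by treating each of $M$ species as an unknown third-order Markov process. For $N$ contigs of length $L=\bar L\log N$, their main theorem states that perfect binning is possible if and only if $\bar L>1/C_{\min}$.

In that theorem $M$ is fixed and known, the species do not change with $N$, and all abundances and lengths are equal. A real sample has a large and unknown number of species, some rare and some closely related, and its contigs vary in length. The theorem also does not give the chance of success near the threshold, and its algorithm requires finding large cliques.

Later work gave efficient algorithms for mixtures of Markov chains [3], [4], and consistency for a distance-based method [5]. The bounds of Lee et al. [4] track the size of the state space and the mixing time, but do not match in the constant of the exponent. Dreveton et al. [6] proved a Chernoff lower bound on the error rate in general mixtures. They attained it, up to a factor $1+o(1)$ in the exponent, for certain parametric families with a known number of clusters of comparable size and a good initialization. Such a factor leaves the probability of perfect clustering undetermined near the threshold. For Gaussian mixtures, first-order thresholds appear in [7], [8], and the critical window of a model with group structure is treated in [9]. The risks of clustering and classification with known parameters are compared in [10].

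We determine the probability of perfect binning instance by instance. Let $\varepsilon(L)$ be the Bayes error for labeling one contig of length $L$ when the model is known. We show that the best possible probability is

$$\prod_{i=1}^N\bigl(1-\varepsilon(L_i)\bigr)+o(1),$$

and that one algorithm attains it without knowing $M$, the abundances or the distributions. The number of species may be as large as $o(N/\log N)$.

Several of our tools are standard. Removing dense balls greedily and then refining by likelihood is a common design (see [4]), and leave-one-out arguments are familiar from community detection [13]. The square-root correction to the Chernoff bound goes back to Bahadur and Rao [11], and was used for block models in [12]. What is new is their use at the scale of each species. We show that the species occupy essentially disjoint divergence balls whose radii are set by their abundances. We then bound the cost of estimation by a vanishing multiple of the Bayes error, with no factor depending on $M$.

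Section II gives the model and the main result. Sections III and IV prove achievability and the converse. Section V works out examples and Section VI discusses limitations. Technical proofs are collected in the Appendix.

## II. Problem Statement

Let $\mathcal X=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$ and $d=|\mathcal X|^4$. Logarithms are natural. For a distribution $q$ on $\mathcal X^4$, $\mathbf a\in\mathcal X^3$ and $b\in\mathcal X$, write $q(\mathbf a)=\sum_bq(\mathbf ab)$ and $q(b|\mathbf a)=q(\mathbf ab)/q(\mathbf a)$. Let $\mathcal P$ be the set of *stationary* $q$, meaning that $\sum_bq(b\mathbf a)=q(\mathbf a)$ for all $\mathbf a$. Let $\mathcal P_\eta$ consist of those with all entries at least $\eta$.

A distribution $p$ on $\mathcal X^4$ gives a string $\mathbf x$ of length $L\ge4$ the probability

$$p(\mathbf x)=p(x_1x_2x_3)\prod_{t=4}^Lp(x_t|x_{t-3}x_{t-2}x_{t-1}),$$

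read as $0$ if a factor is undefined. The *type* $\hat p_{\mathbf x}$ is the empirical distribution of the $T=L-3$ four-letter windows of $\mathbf x$. Windows do not wrap around, so the type is an unbiased estimate of a stationary $p$. The conditional relative entropy is

$$D_c(q\|p)=\sum_{\mathbf a,b}q(\mathbf ab)\log\frac{q(b|\mathbf a)}{p(b|\mathbf a)}.$$

It is the relative entropy between $q(\mathbf ab)$ and $q(\mathbf a)p(b|\mathbf a)$, and hence is convex in $q$.

We fix $\eta>0$. The letters $c$ and $K$ denote positive constants that depend only on $\eta$ and may change between occurrences. We write $\asymp$ for equality up to such constants.

### A. Metagenomic Binning Problem

An *instance* consists of $M\ge2$ distinct species $p_1,\dots,p_M\in\mathcal P_\eta$, abundances $\pi_1\ge\dots\ge\pi_M=\pi_{\min}>0$ that sum to one, and lengths $L_1,\dots,L_N\ge4$. Independently for each $i$, a label $z_i$ is drawn from $\pi$, and a contig $\mathbf x_i$ of length $L_i$ is drawn from $p_{z_i}$. Every part of the instance may vary with $N$.

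### B. Perfect Binning

A binning rule maps the contigs to a partition of $\{1,\dots,N\}$. It *succeeds* if this is the partition induced by $z=(z_1,\dots,z_N)$. For rules with $M$ bins this agrees with the criterion of [1] whenever every species appears in the sample.

**Definition 1.** A sequence of instances is *resolvable* if some sequence of rules succeeds with probability tending to one.

Our benchmark is the *oracle*, which knows the instance and gives $\mathbf x$ the first label that maximizes $\pi_kp_k(\mathbf x)$. Its error probability on one contig, and the pairwise version of that probability, are

$$\varepsilon(L)=1-\sum_{\mathbf x\in\mathcal X^L}\max_k\pi_kp_k(\mathbf x),\qquad \varepsilon_{k\ell}(L)=\sum_{\mathbf x\in\mathcal X^L}\min\{\pi_kp_k(\mathbf x),\pi_\ell p_\ell(\mathbf x)\}.$$

Both are nonincreasing in $L$, and

$$\max_{\ell<k}\varepsilon_{k\ell}\le\varepsilon\le\sum_{\ell<k}\varepsilon_{k\ell}.\tag{1}$$

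Set

$$\Lambda=\sum_i\varepsilon(L_i),\qquad P^*=\prod_i\bigl(1-\varepsilon(L_i)\bigr).$$

Then $P^*$ is the largest probability with which $z$ can be guessed, and $1-\Lambda\le P^*\le e^{-\Lambda}$.

### C. Main Result

The explicit form of our result uses a version of the Chernoff information that accounts for abundances.

**Definition 2.** For a length $L$, let $F_k(q)=TD_c(q\|p_k)+\log(1/\pi_k)$. For $k\ne\ell$, let

$$E_{k\ell}=\min_{q\in\mathcal P}\max\{F_k(q),F_\ell(q)\},\qquad \rho_{k\ell}=\sqrt{E_{k\ell}+\log\min\{\pi_k,\pi_\ell\}}.$$

**Theorem 1.** *Consider any sequence of instances with*

$$N\pi_{\min}/\log N\to\infty.\tag{2}$$

*(a) Algorithm 1, whose only input is the contigs, succeeds with probability at least $P^*-o(1)$.*

*(b) Every rule, even one that knows the instance, succeeds with probability at most $P^*+o(1)$. Hence the sequence is resolvable if and only if $\Lambda\to0$.*

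*(c) If all contigs have length $L$, the optimal success probability is $e^{-N\varepsilon(L)}+o(1)$, and the sequence is resolvable if and only if*

$$N\sum_{\ell<k}\frac{e^{-E_{k\ell}}}{1+\rho_{k\ell}}\to0.\tag{3}$$

Theorem 3 in Section IV shows that (2) cannot be weakened to $N\pi_{\min}\ge A\log N$ for any constant $A$. In the model of [1] we obtain the following.

**Corollary 1.** *Fixed, equally abundant species with contigs of length $L$ are resolvable if and only if*

$$LC_{\min}-\log N+\tfrac12\log\log N\to\infty.$$

This sharpens [1, Theorem 1] and corrects its boundary case: $\bar L=1/C_{\min}$ is resolvable. The converse in [1] uses only the error exponent, which does not decide that case.

## III. Achievability

For a given length $L$, define the rescaled distances

$$\|v\|=\sqrt T\,\|v\|_2,\qquad g(q,p)=\sqrt{TD_c(q\|p)}.$$

For a string $\mathbf x$ of that length and positive $p,p'$,

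$$\log\frac{p'(\mathbf x)}{p(\mathbf x)}=g(\hat p_{\mathbf x},p)^2-g(\hat p_{\mathbf x},p')^2+\log\frac{p'(x_1x_2x_3)}{p(x_1x_2x_3)}.\tag{4}$$

The types of $n$ contigs from one species extend to a $g$-distance of about $\sqrt{\log n}$ from it. The algorithm repeatedly finds the densest remaining spot and removes a ball slightly larger than this.

> **Algorithm 1: Binning Contigs**
>
> 1. Set $r=(\log\log N)^{1/8}$. Let $I$ index the $\lceil N/2\rceil$ longest contigs, with ties broken by index. Let $L=\min_{i\in I}L_i$, and use this length in $\|\cdot\|$ and $g$. For $i\in I$, let $f_i$ be the type of the first $L$ letters of $\mathbf x_i$. Set $U=I$.
> 2. Find $i\in U$ that maximizes $m=|\{j\in U:\|f_j-f_i\|\le r\}|$. If $U$ is empty or $m<\log N$, go to Step 3. Otherwise record the *seed* $(\bar p,m)=(f_i,m)$, delete from $U$ every $j$ with $g(f_j,\bar p)\le\sqrt{\log m}+r^2$, and repeat.
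> 3. For each seed $(\bar p,m)$, let $\tilde p$ be the average of $f_j$ over $\mathcal K=\{j\in I:g(f_j,\bar p)\le0.9\sqrt{\log m}\}$.
> 4. For $1\le i\le N$, let $\mathbf y_i$ be the first $\min\{L_i,3L\}$ letters of $\mathbf x_i$. Put $i$ in the bin of the first seed that maximizes $m\,\tilde p(\mathbf y_i)$. If there is no seed, output one bin.

If the counts are updated after each deletion, the algorithm uses $O(N^2+\sum_iL_i)$ operations on real numbers.

If Theorem 1(a) failed, it would fail along a subsequence on which $P^*$ is bounded away from zero. So in this section we assume (2), that $\Lambda\le B$ for a constant $B$, and that $N$ is large. All $o(\cdot)$ bounds are deterministic and uniform over contigs and species. Put

$$n_k=|I|\pi_k,\qquad R_k=\sqrt{\log n_k}.$$

By (2), $R_k\ge r^4\to\infty$. At least $|I|$ contigs have length at most $L$, so

$$|I|\,\varepsilon(L)\le B.\tag{5}$$

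### A. Separating Species

Lemma 1 and Theorem 2 hold for every instance and every length, without the assumptions just made. Let $\mathcal Q$ be the set of distributions $q$ with $\sum_{\mathbf a}|q(\mathbf a)-\sum_bq(b\mathbf a)|\le2/T$. This set is convex and contains $\mathcal P$ and all types.

**Lemma 1.**

*(a) For $p\in\mathcal P_\eta$ and $q\in\mathcal Q$, we have $c\|q-p\|-1\le g(q,p)\le K\|q-p\|$. The term $-1$ can be dropped if $q\in\mathcal P$.*

*(b) Let $p,p'$ be distributions with entries at least $\eta/2$. Then $|g(q,p)-g(q,p')|\le K\|p-p'\|$ for every $q$, and*

$$\Bigl|\log\frac{p'(\mathbf x)}{p(\mathbf x)}\Bigr|\le K\|p-p'\|\bigl(1+g(\hat p_{\mathbf x},p)+g(\hat p_{\mathbf x},p')\bigr).$$

*(c) If $\mathbf x$ is drawn from $p\in\mathcal P_\eta$ and $u\ge0$, then*

$$\Pr(g(\hat p_{\mathbf x},p)\ge u)\le K(1+u)^{2d}e^{-u^2},\qquad\Pr(\|\hat p_{\mathbf x}-p\|\ge u)\le Ke^{-cu^2}.$$

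*(d) Draw $n$ independent length-$L$ contigs from the mixture. Let $V$ be the sum of $\hat p_{\mathbf x}-p_k$ over those with label $k$. Then $\mathbb Ee^{\lambda\|V\|}\le2d\,e^{K\lambda^2n\pi_k}$ for $0\le\lambda\le1/d$.*

The next theorem gives the pairwise error up to a constant factor, however close the two species are and however unequal their abundances.

**Theorem 2.** *Let $\ell<k$.*

*(a) $\varepsilon_{k\ell}(L)\asymp e^{-E_{k\ell}}/(1+\rho_{k\ell})$.*

*(b) If $L$ exceeds a constant $L_0(\eta)$, then $\pi_k\Pr_{\mathbf x\sim p_k}\bigl(\pi_\ell p_\ell(\mathbf x)>\pi_kp_k(\mathbf x)\bigr)\ge c\,\varepsilon_{k\ell}(L)$.*

*(c) Every $q\in\mathcal Q$ satisfies $\max\{F_k(q),F_\ell(q)\}\ge E_{k\ell}-K$.*

Combined with (5), this forces the species apart.

**Lemma 2.** *Let $k\ne\ell$.*

*(a) $\|p_k-p_\ell\|\ge cR_k$.*

*(b) The oracle gives label $\ell$ to every length-$L$ string with $g(\hat p_{\mathbf x},p_\ell)\le0.95R_\ell$.*

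*(c) If $q\in\mathcal Q$ and $\|q-p_\ell\|\le r$, then $g(q,p_k)\ge R_k+cR_\ell$.*

Part (c) is what lets us remove an abundant species without erasing a rare neighbor.

### B. Estimating Distributions

Call $i\in I$ *central* if $\|f_i-p_{z_i}\|\le r/2$, and *stray* if $g(f_i,p_{z_i})>R_{z_i}+1$. Write $g_i(p)$ for $g(\hat p_{\mathbf y_i},p)$ computed at the length of $\mathbf y_i$.

**Lemma 3.** *The following hold on an event $\mathcal G$ of probability $1-o(1)$.*

- *(G1) For each $k$, the number of $i\in I$ with $z_i=k$ is $(1+o(1))n_k$, and so is the number of central such $i$.*
- *(G2) For each $i\in I$, fewer than $\log N$ stray $j$ have $\|f_j-f_i\|\le r$.*
- *(G3) For each $i\in I$ and each $\ell$, only $o(n_\ell)$ noncentral $j$ have both $n_{z_j}\le n_\ell$ and $\|f_j-f_i\|\le r$.*
- *(G4) The oracle mislabels at most $r$ of the length-$L$ prefixes indexed by $I$.*
- *(G5) $g_i(p_{z_i})\le2\sqrt{\log N}$ for all $i$.*

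**Lemma 4.** *On $\mathcal G$ there are exactly $M$ seeds. They can be indexed so that $\|\bar p_k-p_k\|\le2r$ and $m_k=(1+o(1))n_k$.*

The seeds are too rough for the final assignment, and Step 3 refines them. With many species, the worst refined estimate may still be too inaccurate. We therefore control each estimate through an exponential moment.

**Lemma 5.** *There are random variables $\xi_k^{(i)}\ge0$, determined by $(z_j,\mathbf x_j)_{j\ne i}$, with $\mathbb E\exp(\sqrt{n_k}\,\xi_k^{(i)})\le K$ and the following property. On $\mathcal G$, for all $i$ and $k$, the entries of $\tilde p_k$ are at least $\eta/2$ and*

$$\|\tilde p_k-p_k\|\le\min\Bigl\{K\sqrt{\log N},\ 2\xi_k^{(i)}+o\bigl(1/\sqrt{\log N}\bigr)\Bigr\}.$$

### C. Binning Contigs

We first check that the truncation in Step 4 is harmless. Let $e_k$ be the probability that the oracle mislabels a length-$L$ contig of species $k$, so that $\sum_k\pi_ke_k=\varepsilon(L)$. For strings of length $L$ we have $p_k(\mathbf u\mathbf v\mathbf w)\le\eta^{-2}p_k(\mathbf u)p_k(\mathbf v)p_k(\mathbf w)$. A majority vote over three blocks, together with (5), gives

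$$N\varepsilon(3L)\le\frac{3N}{\eta^2}\sum_k\pi_ke_k^2\le\frac{3N\varepsilon(L)^2}{\eta^2\pi_{\min}}\le\frac{12B^2}{\eta^2N\pi_{\min}}\to0.$$

Let $z_i^*$ be the oracle's label for $\mathbf y_i$, and let $\varepsilon_i=\varepsilon(\min\{L_i,3L\})$. It follows that

$$\Pr(z^*=z)\ge P^*-o(1),\qquad\sum_i\varepsilon_i\le B+o(1).\tag{6}$$

For the analysis, name each seed after the species nearest to it. Let $\hat z_i$ be the name of the seed chosen for $i$, or $1$ if there is no seed. Then $\hat z$ is a function of $\mathbf y_1,\dots,\mathbf y_N$, and the algorithm succeeds on $\mathcal G\cap\{\hat z=z\}$. Write

$$a_k(\mathbf y)=\pi_kp_k(\mathbf y),\qquad a=\sum_ka_k,\qquad\tilde a_k(\mathbf y)=m_k\tilde p_k(\mathbf y)/|I|.$$

Work on $\mathcal G$. The rescaled norm at the length of $\mathbf y_i$ is at most $3\|\cdot\|$. Lemmas 1(b) and 5 thus give $|g_i(\tilde p_k)-g_i(p_k)|\le K\sqrt{\log N}$ for all $k$.

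At $\mathbf y_i$ we have $a_{z_i^*}\ge a_{z_i}$ and $\tilde a_{\hat z_i}\ge\tilde a_{z_i}$, and all ratios $\pi_k/\pi_\ell$ and $m_k/m_\ell$ are at most $N$. By (4) and (G5), both $g_i(p_k)$ and $g_i(\tilde p_k)$ are therefore at most $K\sqrt{\log N}$ for $k\in\{z_i^*,\hat z_i\}$. For these two labels, Lemmas 1(b), 4 and 5 yield

$$\Bigl|\log\frac{\tilde a_k(\mathbf y_i)}{a_k(\mathbf y_i)}\Bigr|\le\zeta_k^{(i)}:=K\sqrt{\log N}\,\xi_k^{(i)}+\tau_N,\tag{7}$$

where $\tau_N\ge0$ is deterministic and tends to zero. Since $\log N/n_k\to0$, Lemma 5 and Jensen's inequality give $\mathbb E\exp(4\zeta_k^{(i)})=1+o(1)$ for every $k$. By Cauchy–Schwarz,

$$\mathbb E\exp\bigl(2\zeta_k^{(i)}+2\zeta_\ell^{(i)}\bigr)-1=o(1)\quad\text{uniformly in }i,k,\ell.\tag{8}$$

Given all the $\mathbf y_i$, the labels are independent with posteriors $a_k(\mathbf y_i)/a(\mathbf y_i)$. Let $\gamma_i=\log\bigl(a_{z_i^*}(\mathbf y_i)/a_{\hat z_i}(\mathbf y_i)\bigr)\ge0$. Then

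$$\begin{aligned}\Pr(z^*=z)-\Pr(\hat z=z)&=\mathbb E\Bigl[\bigl(1-e^{-\sum_i\gamma_i}\bigr)\prod_i\frac{a_{z_i^*}(\mathbf y_i)}{a(\mathbf y_i)}\Bigr]\\&\le\Pr(\mathcal G^c)+\sum_i\mathbb E\Bigl[\mathbf 1_{\mathcal G}\,\gamma_i\frac{a_{z_i^*}(\mathbf y_i)}{a(\mathbf y_i)}\Bigr].\end{aligned}\tag{9}$$

Suppose $\mathcal G$ holds, $z_i^*=k$ and $\hat z_i=\ell\ne k$. Since $\tilde a_\ell\ge\tilde a_k$ at $\mathbf y_i$, (7) gives $\gamma_i\le\zeta_k^{(i)}+\zeta_\ell^{(i)}$. Using $\gamma e^\gamma\le e^{2\gamma}-1$,

$$\gamma_ia_k(\mathbf y_i)=\gamma_ie^{\gamma_i}a_\ell(\mathbf y_i)\le\bigl(e^{2\zeta_k^{(i)}+2\zeta_\ell^{(i)}}-1\bigr)a_\ell(\mathbf y_i).$$

We sum this bound over all $\ell\ne z_i^*$ and drop $\mathbf 1_{\mathcal G}$. The string $\mathbf y_i$ has law $a$ and is independent of the variables $\zeta^{(i)}$. By (8), the $i$th term in (9) is at most

$$o(1)\sum_{\mathbf y}\bigl(a(\mathbf y)-\max_ka_k(\mathbf y)\bigr)=o(1)\,\varepsilon_i.$$

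With (6), this gives $\Pr(\hat z=z)\ge P^*-o(1)$ and proves Theorem 1(a). ∎

## IV. Converse

### A. Rules That Know the Instance

A partition carries less information than a labeling, so Theorem 1(b) needs an argument. Keep $I$, $L$, $f_i$ and $n_k$ as above, but make no assumption on $\Lambda$.

Suppose first that $\|p_k-p_\ell\|\le1$ for some $\ell<k$. Taking $q=p_k$ in Definition 2 gives $\rho_{k\ell}\le K$, so $\varepsilon_{k\ell}(L)\ge c\pi_k$ by Theorem 2(a). Reveal all labels other than $k$ and $\ell$. The best probability of guessing $z$ is then $\prod_i(1-\varepsilon_{k\ell}(L_i))\le e^{-cn_k}$. A correct partition leaves at most two candidates for $z$. Thus every rule succeeds with probability at most $2e^{-cn_k}=o(1)$.

Otherwise all distances between species exceed $1$. Given a rule, label each of its bins by the species nearest to the average of the $f_i$ in that bin. Apply a binomial tail bound, and Lemma 1(d) with a small constant $\lambda$. Outside probability $Ke^{-cn_k}$, species $k$ has at least $n_k/2$ members in $I$ and

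$$\Bigl\|\sum_{i\in I:\,z_i=k}(f_i-p_k)\Bigr\|<n_k/4.$$

By (2), this holds for all $k$ with probability $1-o(1)$. Each true average is then within $1/2$ of its species, so a correct partition yields $z$. No guess of $z$ is right with probability above $P^*$, which proves Theorem 1(b). ∎

### B. The Explicit Condition

The two sides of (1) can differ by a factor that grows with $M$. The next lemma shows that the upper bound has the right order whenever success is possible.

**Lemma 6.** *If (2) holds and $N\varepsilon(L)$ is bounded, then $\sum_{\ell<k}\varepsilon_{k\ell}(L)\le K\varepsilon(L)$ for large $N$.*

For equal lengths, $P^*=(1-\varepsilon(L))^N=e^{-N\varepsilon(L)}+o(1)$. By (1) and Lemma 6, $\Lambda\to0$ if and only if $N\sum_{\ell<k}\varepsilon_{k\ell}\to0$. By Theorem 2(a) this is (3), which proves Theorem 1(c). ∎

### C. Rules That Must Learn the Instance

Without (2), not knowing the distributions has a cost that does not vanish.

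**Theorem 3.** *Let $\eta<1/256$. For every $A>0$ there is $c_A>0$ such that the following holds for all large $N$. There are $M$ and $L$ with $N/M\ge A\log N$, and a finite family of instances with $M$ equally abundant species and common length $L$, such that every rule that is not told the instance succeeds with probability at most $P^*-c_A$ on some member of the family.*

## V. Examples

**Equal abundances.** If $\pi_k=1/M$, the proof of Theorem 2 gives a positive minimizer in Definition 2 with $D_c(q\|p_k)=D_c(q\|p_\ell)$. Hence $E_{k\ell}=\log M+TC_{k\ell}$, where $C_{k\ell}$ is the Chernoff information of [1]. For any $M=o(N/\log N)$, condition (3) becomes

$$\frac NM\sum_{\ell<k}\frac{e^{-LC_{k\ell}}}{1+\sqrt{LC_{k\ell}}}\to0.\tag{10}$$

For fixed species, (10) says that $LC_{\min}+\frac12\log L-\log N\to\infty$. This is equivalent to the condition of Corollary 1 when $\frac12\log N\le LC_{\min}\le2\log N$. Both conditions hold above that range and both fail below it, so Corollary 1 follows.

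**Many species.** When $M$ grows, $C_{\min}$ no longer determines the answer. Suppose that pairs not attaining $C_{\min}$ contribute negligibly to (10). If one pair attains it, the threshold is $LC_{\min}\sim\log(N/M)$. If $M/2$ pairs attain it, the threshold is $LC_{\min}\sim\log N$.

**A rare species.** Take two fixed species and $L\sim\bar L\log N$, with $N\pi_2=N^{o(1)}$ subject to (2). If $\bar LD_c(p_2\|p_1)<1$, the choice $q=p_2$ gives $E_{21}=\log(1/\pi_2)$, and (3) fails. If $\bar LD_c(p_2\|p_1)>1$, then for some $\kappa>0$ we have $F_1\ge(1+\kappa)\log N$ near $p_2$ and $F_2\ge(1+\kappa)\log N$ elsewhere, so (3) holds. The threshold is therefore $\bar L=1/D_c(p_2\|p_1)$.

## VI. Discussion

Once every species is expected to contribute $\omega(\log N)$ contigs, knowing the number of species, their abundances and their distributions changes the probability of perfect binning by only $o(1)$. The proofs apply to any fixed alphabet and Markov order.

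The results are asymptotic. Our constants depend heavily on $d$ and $\eta$, so we make no claim about growing state spaces or about Algorithm 1 at practical sample sizes. Theorem 3 shows that (2) is sharp as a condition on $N\pi_{\min}$ alone, but it does not give the optimal probability when (2) fails. That regime, and the use of read coverage as a second feature, are left for future work.

## VII. Appendix

We use the following packing bound, which comes from comparing volumes. A ball of radius $R\ge1$ in $\mathbb R^d$ contains at most $(3R)^d$ points whose mutual distances are at least $1$.

### A. Proof of Lemma 1

(a) The chain rule and the $\chi^2$ bound give $D_c(q\|p)\le D(q\|p)\le\|q-p\|_2^2/\eta$.

For the lower bound, let $e(\mathbf ab)=q(\mathbf ab)-q(\mathbf a)p(b|\mathbf a)$. Pinsker's inequality gives $\|e\|_1\le\sqrt{2D_c(q\|p)}$. Let $\mathsf P$ be the transition matrix of $p$ on triples, and let $q_3,p_3$ be the laws of the first three letters. Then $\|q_3-q_3\mathsf P\|_1\le\|e\|_1+2/T$, and the term $2/T$ is absent if $q\in\mathcal P$.

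The entries of $\mathsf P^3$ are at least $\eta^3$, so it contracts $\ell_1$ distances between distributions by a factor $1-\eta^3$. Hence $\|q_3-p_3\|_1\le3\eta^{-3}\|q_3-q_3\mathsf P\|_1$. The bound follows from $\|q-p\|_1\le\|e\|_1+\|q_3-p_3\|_1$.

(b) Let $v(b|\mathbf a)=p'(b|\mathbf a)-p(b|\mathbf a)$. For $t\in[0,1]$, let $\theta_t=p(\cdot|\cdot)+tv$ and $G(t)=D_c(q\|\theta_t)$. Since $\sum_bv(b|\mathbf a)=0$,

$$G'(t)=-\sum_{\mathbf a,b}\bigl(q(\mathbf ab)-q(\mathbf a)\theta_t(b|\mathbf a)\bigr)\frac{v(b|\mathbf a)}{\theta_t(b|\mathbf a)}.$$

By Pinsker's inequality, $|G'|\le K\|p-p'\|_2\sqrt G$. So $\sqrt G$ is $K\|p-p'\|_2$-Lipschitz, which is the first claim. The second follows from (4).

(c) Let $\mathcal S$ be the set of types $q$ with $u\le g(q,p)<u+1$. We claim that there is a set of at most $K(1+u)^{2d}$ types $q'$ such that each $q\in\mathcal S$ has $g(q,q')\le K$ for one of them.

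Let $c_0$ be a small constant. If $1+u>c_0\sqrt T$, take all types, of which there are at most $(T+1)^d$. Otherwise, by (a), $\mathcal S$ lies within $K(1+u)$ of $p$ and its members have entries at least $\eta/2$. A maximal $1$-separated subset of $\mathcal S$ then works, by (b) and the packing bound.

Let $Q'$ be the Markov law with the initial distribution of $p$ and the transitions of $q'$, chosen arbitrarily where undefined. If $\hat p_{\mathbf x}\in\mathcal S$ and $g(\hat p_{\mathbf x},q')\le K$, then $p(\mathbf x)\le Ke^{-u^2}Q'(\mathbf x)$, as in (4). Summing over $\mathbf x$ and $q'$ gives $\Pr(\hat p_{\mathbf x}\in\mathcal S)\le K(1+u)^{2d}e^{-u^2}$. Summing over the shells $u,u+1,\dots$ gives the first bound, and (a) gives the second.

(d) Let $Z$ be one coordinate of $\sqrt T\,\mathbf 1\{z=k\}(\hat p_{\mathbf x}-p_k)$ for a single contig. It has mean zero. By (c), for $|t|\le1$,

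$$\mathbb Ee^{tZ}\le1+t^2\,\mathbb E[Z^2e^{|Z|}]\le1+K\pi_kt^2.$$

Now use independence and $\|V\|\le d\sqrt T\|V\|_\infty$, summing over the $2d$ choices of coordinate and sign. ∎

### B. Proof of Theorem 2

Let $\delta=\|p_k-p_\ell\|_2$ and $\Delta=\sqrt T\delta\le\sqrt{2T}$. Let $w(\mathbf ab)=\log\bigl(p_\ell(b|\mathbf a)/p_k(b|\mathbf a)\bigr)$, so that $\|w\|_\infty\le K\delta$. Write $\mathbf a'$ for the last three letters of $\mathbf ab$.

*1) Tilted chains.* For $s\in[0,1]$, let $A_s$ be the matrix on triples whose nonzero entries are $A_s(\mathbf a,\mathbf a')=p_k(b|\mathbf a)^{1-s}p_\ell(b|\mathbf a)^s$. Let $e^{\psi(s)}\le1$ be its Perron eigenvalue and $v_s$ a positive right eigenvector. The entries of $A_s^3$ lie in $[\eta^3,1]$, so ratios of entries of $v_s$ are at most $\eta^{-3}$. The transition probabilities

$$q_s(b|\mathbf a)=e^{-\psi(s)}A_s(\mathbf a,\mathbf a')\,v_s(\mathbf a')/v_s(\mathbf a)$$

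are therefore at least $\eta^4$, and they define some $q_s\in\mathcal P_{\eta^{16}}$. We have $q_0=p_k$, $q_1=p_\ell$ and $\psi(0)=\psi(1)=0$.

It is standard (see [14]) that $\psi'(s)=\langle q_s,w\rangle$, and that $\psi''(s)$ is the asymptotic variance $\sigma_s^2$ of sums of $w$ under $q_s$. The martingale decomposition gives $\sigma_s^2=\langle q_s,\tilde w^2\rangle$, where

$$\tilde w(\mathbf ab)=w(\mathbf ab)-\psi'(s)+h(\mathbf a')-h(\mathbf a)$$

and $h$ is a solution of the Poisson equation with $\|h\|_\infty\le K\delta$. Thus $\sigma_s\le K\delta$. By stationarity and Lemma 1(a),

$$\langle p_\ell-p_k,\tilde w\rangle=\langle p_\ell-p_k,w\rangle=D_c(p_\ell\|p_k)+D_c(p_k\|p_\ell)\ge c\delta^2.$$

So $\|\tilde w\|_2\ge c\delta$, and $\sigma_s\asymp\delta$. Since $D_c(q_s\|p_k)=s\psi'(s)-\psi(s)$ and $D_c(q_s\|p_\ell)=(s-1)\psi'(s)-\psi(s)$,

$$D_c(q_s\|p_k)=\int_0^st\sigma_t^2\,dt\asymp s^2\delta^2,\qquad D_c(q_s\|p_\ell)=\int_s^1(1-t)\sigma_t^2\,dt\asymp(1-s)^2\delta^2.\tag{11}$$

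*2) The exponent.* Let $H_s=-T\psi(s)-\log(\pi_k^{1-s}\pi_\ell^s)$. For any distribution $q$,

$$(1-s)F_k(q)+sF_\ell(q)=H_s+TD_c(q\|q_s)+T\sum_{\mathbf a,b}q(\mathbf ab)\log\frac{v_s(\mathbf a')}{v_s(\mathbf a)}.\tag{12}$$

The last term vanishes on $\mathcal P$ and is at most $K$ in absolute value on $\mathcal Q$.

Let $\mu_s=F_k(q_s)-F_\ell(q_s)=\log(\pi_\ell/\pi_k)+T\psi'(s)$. It is continuous in $s$, and $\mu_1>0$. From now on let $s$ be the smallest point of $[0,1]$ with $\mu_s\ge0$, so that $s\mu_s=0$.

By (12), $\max\{F_k,F_\ell\}\ge H_s$ on $\mathcal P$, with equality at $q_s$. Hence $E_{k\ell}=H_s=F_k(q_s)$, and (c) follows from (12). By (11), $\rho_{k\ell}\asymp s\Delta$. If $s>0$, then $\mu_s=0$, so $D_c(q_s\|p_\ell)\ge D_c(q_s\|p_k)$, and (11) gives $1-s\ge cs$.

*3) The prefactor.* Let $W=\log\bigl(\pi_\ell p_\ell(\mathbf x)/\pi_kp_k(\mathbf x)\bigr)$. The eigenvector factors telescope along $\mathbf x$, so $(\pi_kp_k(\mathbf x))^{1-s}(\pi_\ell p_\ell(\mathbf x))^s\asymp e^{-H_s}q_s(\mathbf x)$. Therefore

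$$\varepsilon_{k\ell}\asymp e^{-E_{k\ell}}\,\mathbb E_{q_s}\min\{e^{-sW},e^{(1-s)W}\}.\tag{13}$$

Restricting the expectation to $\{W>0\}$ gives the left side of (b), up to constants.

We use the uniform Berry–Esseen theorem for Markov chains in the following form ([15, Theorem 2]; see also [16]). Take a stationary chain on a fixed finite set whose three-step transition probabilities are all at least $\beta>0$. Take a centered function of a transition that is bounded by $1/\beta$ and has asymptotic variance $\sigma^2\ge\beta$. Then its sum over $T$ transitions, divided by $\sigma\sqrt T$, has distribution function within $K(\beta)/\sqrt T$ of the standard normal $\Phi$.

Apply this to $(w-\psi'(s))/\delta$. We have $W=\mu_s+T\langle\hat p_{\mathbf x}-q_s,w\rangle+O(\delta)$, and the last term amounts to $O(1/\sqrt T)$ standard deviations. So

$$\sup_t\bigl|\Pr\nolimits_{q_s}(W-\mu_s\le t\sigma_s\sqrt T)-\Phi(t)\bigr|\le K/\sqrt T,\qquad\sigma_s\sqrt T\asymp\Delta.\tag{14}$$

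The expectation in (13) is at most $1$. If $s>0$, the error in (14) is at most $K/(s\Delta)$, so $W$ falls in any interval of length $1/s$ with probability at most $K/(s\Delta)$. The integrand is at most $e^{-cs|W|}$, so the expectation is also at most $K/(s\Delta)$. This proves the upper bound in (a).

For the lower bounds, fix a large constant $K_1$.

- If $s\Delta>K_1$, then $\mu_s=0$, and (14) gives $\Pr(0<W\le K_1/s)\ge(cK_1-K)/(s\Delta)\ge1/(s\Delta)$.
- If $s\Delta\le K_1$ and $L>L_0$, then (14) gives $\Pr(0<W-\mu_s\le\Delta)\ge c$.

On either event $W>0$ and the integrand is at least $e^{-K_1}$. This proves (a) and (b) for $L>L_0$. For $L\le L_0$, every string has probability at least $c$ under each species and $\rho_{k\ell}\le K$, so both sides of (a) are of order $\pi_k$. ∎

### C. Proof of Lemma 2

Let $\phi_k(q)=R_k^2-g(q,p_k)^2=\log|I|-F_k(q)$. Let $R=\min\{R_k,R_\ell\}$ and $h=\log|I|-E_{k\ell}$, so that $\rho_{k\ell}^2=R^2-h$. If $h\ge0$, then (1), (5) and Theorem 2(a) give $e^h\le KB(1+R)$. As $R\to\infty$, Theorem 2(c) gives

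$$\min\{\phi_k(q),\phi_\ell(q)\}\le h+K\le R\qquad(q\in\mathcal Q).$$

If $g(q,p_\ell)\le0.95R_\ell$, then $\phi_\ell(q)\ge0.09R_\ell^2>R$. Hence, for $q\in\mathcal Q$,

$$g(q,p_\ell)\le0.95R_\ell\ \Longrightarrow\ \phi_k(q)\le R\ \Longrightarrow\ g(q,p_k)\ge R_k-1.\tag{15}$$

Taking $q=p_\ell$ and using Lemma 1(a) proves (a). For (b), (4) and (15) give

$$\log\frac{\pi_\ell p_\ell(\mathbf x)}{\pi_kp_k(\mathbf x)}\ge\phi_\ell(\hat p_{\mathbf x})-\phi_k(\hat p_{\mathbf x})-K\ge0.09R_\ell^2-R_\ell-K>0.$$

For (c), let $c_1$ be a small constant and $t=c_1R_\ell/\|q-p_k\|$. Then $t<1$, by (a) and $r=o(R_\ell)$. The point $q'=(1-t)q+tp_k$ lies within $r+c_1R_\ell$ of $p_\ell$, so (15) applies to it. By convexity,

$$R_k-1\le g(q',p_k)\le\sqrt{1-t}\;g(q,p_k)\le g(q,p_k)-\tfrac t2\,g(q,p_k).$$

Lemma 1(a) gives $t\,g(q,p_k)\ge cc_1R_\ell-1$, and (c) follows. ∎

### D. Proof of Lemma 3

(G4) follows from (5) and Markov's inequality. (G5) follows from Lemma 1(c) and a union bound.

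Let $\tau=(\log N/n_M)^{1/4}\to0$. A binomial variable with mean at most $n_k$ deviates from its mean by more than $\tau n_k$ with probability at most $2e^{-c\tau^2n_k}=o(N^{-2})$. A contig of any species is central with probability at least $1-Ke^{-cr^2}$. This gives (G1).

For (G2), fix a point $v$. A stray $j$ of species $k$ with $\|f_j-v\|\le r$ satisfies

$$g(f_j,p_k)\ge u_k:=\max\{R_k+1,\ c(\|v-p_k\|-r)-1\}.$$

Since $u_k^2-R_k^2\ge u_k$, Lemma 1(c) bounds the expected number of such $j$ by $Ke^{-u_k/2}$. The species are $1$-separated by Lemma 2(a), so the packing bound gives $\sum_ke^{-u_k/2}\le Kr^d$.

Now condition on $f_i=v$. The number of other strays within $r$ of $v$ is binomial with mean at most $Kr^d=o(\log N)$. It reaches $b=\log N-1$ with probability at most $(eKr^d/b)^b=o(1/N)$. A union bound over $i$ gives (G2).

For (G3), the corresponding mean is at most

$$Kn_\ell\sum_k\exp\bigl(-c\max\{r/2,\|v-p_k\|-r\}^2\bigr)\le Kn_\ell\,r^de^{-cr^2}=o(n_\ell).$$

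Apply the deviation bound above, and a union bound over $i$ and $\ell$. ∎

### E. Proof of Lemma 4

Lemma 2(a) gives $\sqrt{2T}\ge cr^4$, so $r/\sqrt T\to0$. Any distribution within $2r$ of a species therefore has entries at least $\eta/2$.

We use induction. Suppose that the seeds recorded so far satisfy the conclusion for distinct species, which we call *found*. For a found species $k$, Lemma 1(b) gives $|g(\cdot,\bar p_k)-g(\cdot,p_k)|\le Kr$, and the deletion radius is $R_k+r^2+o(1)$. So the deletion removes every non-stray contig of species $k$. It removes no central contig of another species, because these have $g(\cdot,p_k)\ge R_k+cr^4$ by Lemma 2(c).

If all species are found, only strays remain, and the loop stops by (G2).

Otherwise, let $\ell$ be the most abundant species not yet found. Its central contigs are all in $U$ and lie within $r$ of one another. By (G1), another seed $(\bar p,m)$ is recorded, with $m\ge(1-o(1))n_\ell$.

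Consider the $m$ contigs counted for this seed. Those from found species are strays, so there are fewer than $\log N=o(n_\ell)$ of them. By (G3), only $o(n_\ell)$ of the others are noncentral. The remaining ones are central contigs of species not yet found. They all come from a single species $k$, since two such species would lie within $3r$ of each other. Hence $\|\bar p-p_k\|\le3r/2$, and

$$(1-o(1))n_\ell\le m\le(1+o(1))n_k+o(n_\ell),\qquad n_k\le n_\ell.$$

It follows that $m=(1+o(1))n_k$. The error terms come directly from Lemma 3, so they do not accumulate over the induction. ∎

### F. Proof of Lemma 5

For $j\in I$, let $V_j=\mathbf 1\{z_j=k\}(f_j-p_k)$ and $V_j'=\|V_j\|\,\mathbf 1\{g(f_j,p_k)>0.85R_k\}$. Define

$$\xi_k^{(i)}=\frac1{n_k}\Bigl(\Bigl\|\sum_{j\in I\setminus\{i\}}V_j\Bigr\|+\sum_{j\in I\setminus\{i\}}V_j'\Bigr).$$

Take $\lambda=2/\sqrt{n_k}$. Lemma 1(d) gives $\mathbb E\exp(\lambda\|\sum V_j\|)\le K$. Given $z_j=k$, Lemma 1(c) shows that $g(f_j,p_k)>0.85R_k$ has probability at most $Kn_k^{-0.7}$. Hölder's inequality and Lemma 1(c) then give

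$$\mathbb Ee^{\lambda V_j'}\le1+\lambda\,\mathbb E\bigl[V_j'e^{V_j'}\bigr]\le1+K\lambda\pi_k\,(n_k^{-0.7})^{3/4}.$$

So $\mathbb E\exp(\lambda\sum V_j')\le\exp(K\lambda n_k^{0.475})\le K$. The moment bound for $\xi_k^{(i)}$ follows by Cauchy–Schwarz.

Now work on $\mathcal G$. By Lemmas 1(b) and 4, the set $\mathcal K_k$ of Step 3 satisfies

$$\{j\in I:g(f_j,p_k)\le0.85R_k\}\subseteq\mathcal K_k\subseteq\{j\in I:g(f_j,p_k)\le0.95R_k\}.$$

Each member has $\|f_j-p_k\|\le KR_k$, so $\|\tilde p_k-p_k\|\le K\sqrt{\log N}$.

By Lemma 2(b) and (G4), at most $r$ members come from other species. All central contigs of species $k$ are members. Thus $|\mathcal K_k|=(1+o(1))n_k$, and all but a vanishing fraction of the members lie within $r/2$ of $p_k$. It follows that $\|\tilde p_k-p_k\|_2\le r/\sqrt T+o(1)\to0$, so the entries of $\tilde p_k$ are at least $\eta/2$.

Finally, in $\sum_{j\in\mathcal K_k}(f_j-p_k)$, set aside the index $i$ and the members from other species. What remains differs from $\sum_{j\ne i}V_j$ by at most $\sum_{j\ne i}V_j'$ in norm. Therefore

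$$\|\tilde p_k-p_k\|\le2\xi_k^{(i)}+K(r+1)R_k/n_k.$$

The last term is at most $K(\log n_k)/n_k=o(1/\sqrt{\log N})$. ∎

### G. Proof of Lemma 6

Let $u_j(t)=\sqrt{t+\log\pi_j}$. For $k\ge2$, let $E_k=\min_{\ell<k}E_{k\ell}$ and $\lambda_k=e^{-E_k}/u_k(E_k)$.

Since $\varepsilon_{k\ell}/\pi_k\to0$ uniformly, Theorem 2(a) gives $\min_{\ell<k}\rho_{k\ell}\to\infty$. In particular $u_k(E_k)\ge1$. Also $\rho_{k\ell}\le K\|p_k-p_\ell\|$, so the species are $1$-separated and $L>L_0$. By Theorem 2(a) and (b), a contig comes from species $k$ and is mislabeled with probability at least $c\lambda_k$. Hence $\sum_k\lambda_k\le K\varepsilon$.

For integers $t$, let $\mathcal N(k,t)=\{\ell<k:\lceil E_{k\ell}\rceil=t\}$. Theorem 2(a) gives

$$\sum_{\ell<k}\varepsilon_{k\ell}\le K\sum_{k\ge2}\ \sum_{t\ge E_k}\ \sum_{\ell\in\mathcal N(k,t)}\frac{e^{-t}}{u_k(t)}.\tag{16}$$

We claim that all but $K$ members of each $\mathcal N(k,t)$ satisfy $\ell\ge2$ and

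$$E_\ell\le t-u_\ell(t)/2.\tag{17}$$

Fix $k$ and $t$, and write $u_j=u_j(t)$. For $\ell\in\mathcal N(k,t)$, let $q^\ell$ be the minimizer for $E_{k\ell}$ constructed in the proof of Theorem 2. Then $1\le u_k\le u_\ell$, $g(q^\ell,p_k)\le u_k$ and $g(q^\ell,p_\ell)\le u_\ell$. By Lemma 1(a), $\|p_k-p_\ell\|\le Ku_\ell$.

Since $\rho_{k\ell}>0$, the tilt $s$ is positive, so $F_\ell(q^\ell)=E_{k\ell}$. Thus $u_\ell^2\le g(q^\ell,p_\ell)^2+1\le KT$. Let $\mathcal B_\ell$ be the ball of radius $c_2u_\ell$ about $p_\ell$ in the affine hull of $\mathcal P$. For a small constant $c_2$, it lies in $\mathcal P$ and $g(\cdot,p_\ell)^2\le u_\ell^2/2$ on it.

Shrink this ball toward $q^\ell$ by setting

$$\mathcal B_\ell'=(1-\theta)q^\ell+\theta\mathcal B_\ell,\qquad\theta=u_k/u_\ell.$$

The new ball has radius $c_2u_k$ and lies within $Ku_k$ of $p_k$. By convexity, $g(\cdot,p_\ell)^2\le u_\ell^2-u_ku_\ell/2$ on it, and so $F_\ell\le t-u_\ell/2$ there.

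If $\mathcal B_\ell'$ meets $\mathcal B_j'$ for some $j<\ell$ in $\mathcal N(k,t)$, then $u_j\ge u_\ell$ gives $E_{\ell j}\le t-u_\ell/2$, and (17) holds. The balls that meet no earlier ball are pairwise disjoint, so there are at most $K$ of them by volume. This proves the claim.

The exceptional members contribute at most $K\sum_k\lambda_k$ to (16). Each other term has $t\ge E_\ell$ and is at most $e^{-E_\ell-u_\ell(t)/2}$. For given $\ell$ and $t$, the packing bound leaves at most $Ku_\ell(t)^d$ choices of $k$. These terms therefore total at most

$$K\sum_{\ell\ge2}e^{-E_\ell}\sum_{t\ge E_\ell}u_\ell(t)^de^{-u_\ell(t)/2}\le K\sum_{\ell\ge2}e^{-E_\ell}\sum_{t\ge E_\ell}u_\ell(t)^{-3}\le K\sum_{\ell\ge2}\lambda_\ell.$$

So (16) is at most $K\varepsilon$. ∎

### H. Proof of Theorem 3

We may assume $A\ge16$. We use a hypercube argument of Assouad's type in a Gaussian model, and then transfer it to contigs.

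*1) A Gaussian family.* Let $J=\lfloor N/(2A\log N)\rfloor$ and $M=2J$. Define $\Delta$ by $1-\Phi(\Delta)=1/N$, and let $\theta=1/\Delta$. With $\varphi$ the standard normal density,

$$\Delta^2\sim2\log N,\qquad\theta\varphi(\Delta)\asymp1-\Phi(\Delta-2\theta)\asymp1/N.$$

For $1\le j\le J$, species $(j,\pm)$ has *nominal mean* $(10j\pm1)\Delta$. In the instance indexed by $\omega\in\{\pm1\}^J$, this species emits a unit-variance Gaussian whose mean is the nominal mean plus $\omega_j\theta$. We average over uniform $\omega$, so it is enough to consider deterministic rules.

Given a rule, label each bin by the nominal mean nearest to its average. This gives a labeling $\hat z$ that does not use $\omega$. With probability $1-o(1)$, every species has at least $8\log N$ observations and their average is within $\Delta/2$ of its mean. So the rule succeeds with probability at most $\Pr(\hat z=z)+o(1)$.

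Let $\mathcal W_j$ be the interval of length $\theta$ centered at $10j\Delta$. On it, the oracle's label $z_i^*$ is $(j,-\omega_j)$, and every other label has a posterior smaller by a factor of at least $e$. Let $\mathcal F_{ij}$ be the event that observation $i$ lies in $\mathcal W_j$ and no other observation lies in $\mathcal W=\bigcup_{j'}\mathcal W_{j'}$. These events are disjoint. As in the first line of (9),

$$P^*-\Pr(\hat z=z)\ge(1-e^{-1})\sum_{i,j}\Pr(z^*=z,\ \mathcal F_{ij},\ \hat z_i\ne z_i^*).\tag{18}$$

Let $h_\omega(y)=\max_k\varphi(y-\mu_k)/M$, where the $\mu_k$ are the means under $\omega$. On $\{z^*=z\}$, the observations have sub-probability density $\prod_ih_\omega(y_i)$. Let $\omega'$ be $\omega$ with coordinate $j$ flipped. At every point of $\mathcal F_{ij}$, $\hat z_i$ disagrees with the oracle under $\omega$ or under $\omega'$.

On $\mathcal W_j$, both $h_\omega$ and $h_{\omega'}$ are at least $\varphi(\Delta)/M$. For the other $N-1$ coordinates we use $\int\min\{f,f'\}\ge\frac12(\int\sqrt{ff'})^2$, which holds for sub-probability densities. The $(i,j)$ terms of (18) under $\omega$ and $\omega'$ therefore sum to at least

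$$\frac{\theta\varphi(\Delta)}{2M}\,\beta^{2(N-1)},\qquad\beta=\int_{\mathbb R\setminus\mathcal W}\sqrt{h_\omega h_{\omega'}}.$$

The intervals of radius $\Delta-\theta$ about the nominal means are disjoint and avoid $\mathcal W$. On the $k$th one, with $\mu_k'$ the mean under $\omega'$,

$$\sqrt{h_\omega(y)h_{\omega'}(y)}\ge\frac1M\,e^{-(\mu_k-\mu_k')^2/8}\,\varphi\Bigl(y-\frac{\mu_k+\mu_k'}2\Bigr).$$

Only two means differ between $\omega$ and $\omega'$, each by $2\theta$. Hence $\beta\ge(1-K/N)(1-\theta^2/M)\ge1-KA/N$.

Summing over the $NJ$ pairs $(i,j)$ shows that the average of (18) over $\omega$ is at least $ce^{-KA}$. So for large $N$, the average of $P^*$ exceeds the best average success probability by at least $2c_A$, for some $c_A>0$ depending only on $A$.

*2) Transfer to contigs.* Fix $N$. To a mean $\mu$, associate the species with independent letters in which $\mathsf G$ and $\mathsf C$ each have probability $(1+\mu/\sqrt L)/4$, and $\mathsf A$ and $\mathsf T$ each have probability $(1-\mu/\sqrt L)/4$. For large $L$, the finitely many species involved lie in $\mathcal P_\eta$.

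Take their likelihood ratios with respect to the uniform law on $\mathcal X^L$. Under that law, the central limit theorem shows that they converge jointly in distribution to $e^{\mu Y-\mu^2/2}$, with $Y$ standard normal. Their second moments are at most $e^{\mu^2}$.

Both $P^*$ and the best average success probability are expectations of a maximum of finitely many linear combinations of products of these ratios, with one factor per contig. By uniform integrability, they converge to their Gaussian values as $L\to\infty$. For large $L$ the average gap is therefore at least $c_A$, and every rule falls short by $c_A$ for some $\omega$. ∎
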